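\documentclass[final,3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\begin{frontmatter}

\title{The Energy Cost of a Finite Sensing Horizon for\\ Formations of Randomly Placed Agents in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine, up to constant factors, how the energy needed to bring a large swarm into formation depends on its sensing horizon. We consider $N$ planar double integrators that start at rest on random sites of a unit grid, at constant density, and must stop on distinct goals at time $T$. The goals are fixed, lie at least three agent radii apart, and number between $N$ and $N+\sqrt N$. Agents sense and communicate without cost or delay within a horizon $h\le 1/4$ of at least ten agent radii, and their speeds and inputs are unbounded. We prove that the least expected control energy of a collision-free decentralized policy is of order
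$\mathcal{E}_\infty+NT^{-3}\log^3\min\{N,1/h\}$,
where $\mathcal{E}_\infty$ is the centralized optimum. The lower bound holds for every decentralized policy, including those with unlimited memory and shared randomness. An explicit deterministic policy attains it. Finally, we locate the threshold at which decentralization becomes costly. The ratio of decentralized to centralized energy tends to one if $\log(1/h)/(\log N)^{1/3}\to0$. For evenly spread formations, it tends to infinity if $\log(1/h)/(\log N)^{1/3}\to\infty$.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

\subsection{Motivation}

A swarm is a system whose task is global and whose information is local. Creating a formation is a basic example. When there are about as many goals as agents, a surplus of agents in one region must be balanced against a shortage that may be far away, although no agent can see both regions. If the agents begin out of range of one another, they can only pass on this information by moving. Information and transport then draw on the same battery.

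A designer therefore needs to know how much energy a short sensing horizon costs. Simulating a controller cannot answer this question, because it does not separate the losses of that controller from the losses that every controller must incur.

\subsection{Related Work}

Our starting point is the work of Beaver and Malikopoulos \cite{BM}, who posed the problem of bringing disk-shaped double integrators with sensing horizon $h$ into formation with minimum control energy. They proposed a decentralized assignment rule and studied its convergence; the rule was developed further in \cite{BBM}. In the simulations of \cite{BM}, the energy varies over almost four orders of magnitude and is not monotone in $h$. That paper leaves open what information the agents need in order to perform well.

The centralized problem is better understood. Turpin et al. \cite{CAPT} showed that the assignment minimizing the sum of squared distances gives collision-free straight motions when the starts and the goals are sufficiently separated. Kamm et al. characterized the optimal rest-to-rest motions of two robots \cite{Kamm1} and developed a numerical method for very large teams \cite{Kamm2}. For random points in the plane, the quadratic assignment cost per agent grows like $\log N$ \cite{AKT,AST}.

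Under limited communication, Smith and Bullo \cite{SB} obtained order-optimal completion times within a particular class of algorithms. The closest work to ours is by Yu et al. \cite{YCV}, who studied the total distance traveled by randomly placed point robots with no deadline. They proved that exact optimality requires an initially connected network, and they obtained constant-factor guarantees by combining rendezvous with hierarchical assignment. Lee \cite{Lee} proved descent guarantees for a decentralized optimal transport controller. Carrying data on moving agents has been studied as message ferrying \cite{ZAZ} and under bounds on each agent's travel distance \cite{Anaya}. To our knowledge, the dependence of the optimal control energy on the horizon has not been determined before.

Our proofs use several existing ideas. We compare two executions that differ in one input, as in lower bounds for parallel computation \cite{CDR}, and follow the logarithm of the distance that the difference has spread, in the spirit of \cite{CDL}. We telescope entropy over dyadic scales, as in \cite{HS}, and discard points near dyadic boundaries, as in \cite{NTV}. Our policy gathers information before it assigns goals, as in \cite{YCV}, and routes its messengers on the H-tree of circuit layout \cite{Leiserson}.

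The contributions of this paper concern the model of Section \ref{sec:problem}, which has random starts, fixed goals with few spares, ideal communication within range, and no speed or input bounds. With $\lambda=\log\min\{N,1/h\}$, they are:
(1) a lower bound of order $N\lambda^3/T^3$ on the expected energy of every decentralized policy, for every formation;
(2) a collision-free policy whose expected energy is optimal up to an absolute constant factor; and
(3) for evenly spread formations, the law $NT^{-3}(\log N+\lambda^3)$ and the resulting threshold $\log(1/h)\asymp(\log N)^{1/3}$.
In particular, a fixed horizon asymptotically achieves the centralized energy, even though no agent can initially see any other.

\subsection{Organization of This Paper}

Section \ref{sec:problem} states the problem and evaluates the centralized benchmark. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs the policy. Section \ref{sec:law} combines them into our main result, Theorem \ref{thm:main}. Section \ref{sec:conclusion} lists open questions.

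\section{PROBLEM FORMULATION}\label{sec:problem}

Throughout, $\log$ has base two. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $\asymp$ denotes equality up to constant factors. The number of agents $N$ exceeds a sufficiently large absolute constant.

Each agent $i\in\mathcal{A}=\{1,\dots,N\}$ is a disk of radius $R\ge0$ whose center moves in $\mathbb{R}^2$ according to
\begin{equation}
\dot{\bp}_i(t)=\mathbf{v}_i(t),\qquad \dot{\mathbf{v}}_i(t)=\mathbf{u}_i(t),\qquad t\in[0,T].
\end{equation}
A motion is \emph{safe} if $\|\bp_i(t)-\bp_j(t)\|\ge2R$ for all $t$ and all $i\ne j$. Its energy is
\begin{equation}
E=\frac12\sum_{i\in\mathcal{A}}\int_0^T\|\mathbf{u}_i(t)\|^2\,dt .
\end{equation}

\begin{definition}
Let $L$ be a power of two with $L^2/8\le N\le L^2/2$, and let $\Omega=[0,L)^2$. The \emph{sites} are the centers of the $L^2$ unit cells of $\Omega$. A \emph{start} $\bs$ places the agents at rest on distinct sites. A \emph{random start} is uniformly distributed over all starts.
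\end{definition}

Thus, the unit of length is comparable to the typical distance between neighboring agents. Agents may leave $\Omega$. For a power of two $b\le L$, a \emph{$b$-block} is one of the half-open dyadic squares of side $b$ that tile $\Omega$.

\begin{definition}
A \emph{formation} is a set $\mathcal{G}\subset\mathbb{R}^2$ of $M\ge N$ fixed goals. A motion \emph{succeeds} if the agents are at rest on distinct goals at time $T$. The formation is \emph{evenly spread}, with parameter $d_0$, if $\Omega$ can be divided into $N$ sets of equal area that lie within distance $d_0$ of $N$ respective distinct goals.
\end{definition}

For example, a square grid of $N$ goals filling $\Omega$ is evenly spread with $d_0=2$. We make two assumptions.

\begin{assumption}\label{smp:info}
The agents share a clock and a coordinate frame. Each knows $N,L,T,h,R,\mathcal{G}$, its index, and its own state. Agents at distance at most $h$ can sense each other and exchange arbitrary messages without delay or energy cost.
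\end{assumption}

Ideal communication is also assumed in \cite{BM,YCV}. It allows a message to be relayed at once along a connected chain of agents, so that the horizon is the only limit on information.

\begin{assumption}\label{smp:geom}
We have $0<h\le1/4$, $R\le h/10$, and $M\le N+\sqrt N$. Any two goals are at least $3R$ apart. Speeds and inputs are not bounded.
\end{assumption}

The bound on $h$ selects the regime in which every agent is initially isolated. A larger horizon can only lower the optimal energy.

A \emph{policy} assigns a motion, called a \emph{run}, to each start. It may depend on a shared random seed that is independent of the start. To make our lower bound independent of any implementation, we define decentralization by causality alone.

\begin{definition}\label{def:local}
Consider two runs with the same seed, whose starts differ only in the site of one agent $a$. Two agents are \emph{linked} at time $t$ if they are within distance $h$ at time $t$ in at least one of the runs. The \emph{influenced set} $\mathcal{D}(t)$ consists of $a$ and all agents $i$ for which there are a chain $a=i_0,i_1,\dots,i_n=i$ and times $0\le t_1\le\dots\le t_n\le t$ such that $i_{l-1}$ and $i_l$ are linked at time $t_l$. A policy is \emph{$h$-local} if, for every such pair of runs and every $t$, each agent outside $\mathcal{D}(t)$ has the same trajectory on $[0,t]$ in both runs.
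\end{definition}

\begin{remark}\label{rmk:local}
A chain may mix links from the two runs, because an agent can learn something from a meeting that fails to occur. Suppose that the agents sense and communicate at finitely many instants and compute their inputs from their memories. Such a policy is $h$-local. Indeed, at an instant $t$, the connected component of an agent outside $\mathcal{D}(t)$ avoids $\mathcal{D}(t)$ in both runs. By induction over the instants, this component has the same members, states, and memories in both runs.
\end{remark}

\begin{problem}\label{prb:main}
Determine $\mathcal{E}_h$, the infimum of the expected energy from a random start over all $h$-local policies whose runs are safe and succeed. Compare it with $\mathcal{E}_\infty$, the same infimum without the requirement of locality.
\end{problem}

Rescaling a motion from duration $1$ to duration $T$ multiplies its energy by $T^{-3}$. We therefore set $T=1$ until Section \ref{sec:law}.

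\subsection{Preliminaries}

A \emph{move} from $\bx$ to $\by$ is the trajectory
\begin{equation}\label{eq:move}
\bp(t)=\bx+\psi(t)(\by-\bx),\qquad \psi(t)=3t^2-2t^3 .
\end{equation}
It is the rest-to-rest trajectory of least energy, and this energy is $6\|\by-\bx\|^2$. For finite sets with $|S|\le|S'|$, let $W(S,S')^2$ be the minimum of $\sum_{\bx\in S}\|\bx-\sigma(\bx)\|^2$ over injections $\sigma:S\to S'$. An \emph{optimal transfer} consists of simultaneous moves along a minimizing $\sigma$. A set is \emph{$d$-separated} if its points are at least $d$ apart. The next lemma is due to Turpin et al. \cite{CAPT}.

\begin{lemma}[Safe Transfer]\label{lma:capt}
If $S$ and $S'$ are $d$-separated, then the agents remain $d/\sqrt2$-separated during an optimal transfer.
\end{lemma}

\begin{proof}
For distinct $\bx,\bx'\in S$, put $\mathbf{a}=\bx-\bx'$ and $\mathbf{b}=\sigma(\bx)-\sigma(\bx')$. Exchanging the two destinations cannot lower the cost, so $\mathbf{a}\cdot\mathbf{b}\ge0$. Hence $\|(1-\psi)\mathbf{a}+\psi\mathbf{b}\|^2\ge((1-\psi)^2+\psi^2)d^2\ge d^2/2$.
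\end{proof}

In particular, optimal transfers between $3R$-separated sets are safe. If $S$ is the set of sites occupied by $\bs$, the centralized optimum is therefore
\begin{equation}
E^*(\bs)=6W(S,\mathcal{G})^2,\qquad \mathcal{E}_\infty=\Ex E^*(\bs).
\end{equation}
Next, we adapt the theorem of Ajtai et al. \cite{AKT} to our setting. The argument is standard; compare \cite{AST,BL}.

\begin{lemma}[Centralized Energy]\label{lma:akt}
Under Assumption \ref{smp:geom}, $\mathcal{E}_\infty\ge cN\log N$. If $\mathcal{G}$ is evenly spread, then $\mathcal{E}_\infty\le CN(\log N+d_0^2)$.
\end{lemma}

\begin{proof}
Let $S,S'$ come from independent random starts, and write $W=W(S,\mathcal{G})$ and $W'=W(S',\mathcal{G})$. The two optimal assignments share at least $N-\sqrt N$ goals. Hence there are subsets $S_1\subseteq S$ and $S_1'\subseteq S'$, of equal size at least $N-\sqrt N$, with $W(S_1,S_1')\le W+W'$.

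Let $\Gamma=\{\kappa\in\mathbb{Z}^2:\sqrt L\le\|\kappa\|<L/2\}$ and $e_\kappa(\bx)=\exp(2\pi\mathrm{i}\,\kappa\cdot\bx/L)$. Define
\[
a_\kappa=\sum_{S}\overline{e_\kappa}-\sum_{S'}\overline{e_\kappa},\qquad
f=\sum_{\kappa\in\Gamma}\frac{a_\kappa e_\kappa}{\|\kappa\|^2},\qquad
Z=\sum_{\kappa\in\Gamma}\frac{|a_\kappa|^2}{\|\kappa\|^2}.
\]
Each $e_\kappa$ has mean zero over the sites, so $\Ex|a_\kappa|^2=2N(L^2-N)/(L^2-1)\ge N$. Thus $\Ex Z\ge cN\log N$. Moreover,
\[
\sum_Sf-\sum_{S'}f=Z,\qquad \int_\Omega\|\nabla f\|^2=4\pi^2Z,\qquad \int_\Omega f^2\le LZ .
\]
Let $g$ be any combination of the $e_\kappa$, $\kappa\in\Gamma$, and let $P\subset[\frac12,L-\frac12]^2$ be $\frac12$-separated. Then $\sum_P|g|^2\le C\int_\Omega|g|^2$. To see this, apply the embedding $H^2\subset L^\infty$ on the disks of radius $1/4$ about the points of $P$, and bound the derivatives of $g$ by Parseval's identity.

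We apply this inequality to $\nabla f$ along the optimal transfer from $S_1$ to $S_1'$, as Lemma \ref{lma:capt} permits, and to $f$ on $S\setminus S_1$ and $S'\setminus S_1'$. The Cauchy--Schwarz inequality gives
\[
Z\le C\sqrt Z\,(W+W')+CN^{1/4}\sqrt{LZ}.
\]
Hence $Z\le C(W^2+W'^2+N)$. Taking expectations proves the first claim.

For the second claim, let $W_2$ be the quadratic Wasserstein distance between measures of mass $N$, and let $\nu$ be uniform on $\Omega$ with mass $N$. The counting measure $\mu$ of $N$ independent uniform points of $\Omega$ satisfies $\Ex W_2^2(\mu,\nu)\le CN\log N$ \cite{AKT,AST}. Rounding the points to sites preserves this bound.

Following Hoeffding \cite{Hoeffding}, generate the rounded sample by first drawing its pattern of repetitions and then drawing its distinct values, without replacement, from $S$. Given $S$, the mean of its counting measure is the counting measure $\mu_S$ of $S$. By convexity of $W_2^2(\cdot,\nu)$, we get $\Ex W_2^2(\mu_S,\nu)\le CN\log N$. The counting measure of some $N$ goals is within $d_0\sqrt N$ of $\nu$. Optimal transport between two counting measures is attained by a bijection, so the triangle inequality completes the proof.
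\end{proof}

\section{The Energy Required for Goal Assignment}\label{sec:lower}

If one agent is given a different starting site, news of the change must travel far. It must cross about $\lambda$ dyadic scales in unit time, so it should cross the scale $2^k$ at a speed of about $2^k\lambda$. Providing one agent of this speed for each $2^k$-block costs $N\lambda^2$ per scale and $N\lambda^3$ in total.

The difficulty is that such an agent passes about $\lambda$ blocks during the run. If it could be useful in all of them, the cost would be only $N\lambda^2$. We show that this saving is impossible, because the scales must be crossed in order.

In this section, $K=2^r$ for an integer $r\ge1$, with $5K\le\log L$, and $\rho=2^{K+1}$. In a given run, let $V_i=\max_t\|\mathbf{v}_i(t)\|$. Since the agents start at rest, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:peak}
\sum_{i\in\mathcal{A}}V_i^2\le2E .
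\end{equation}

\begin{definition}\label{def:marked}
Fix a run. Agent $i$ \emph{serves} the site $\bx$ at level $k\in\{1,\dots,K\}$ and time $t$ if
\begin{equation}
V_i\ge2^{k-2}K\qquad\text{and}\qquad\|\bp_i(t)-\bx\|\le2^{k+1}.
\end{equation}
The site is \emph{exposed} if there are times $0\le t_1\le\dots\le t_K<1$ such that, for at least $K/4$ values of $k$, it is served at level $k$ and time $t_k$. The site is \emph{marked} if at least one of the following holds:
\begin{enumerate}
\item it is exposed;
\item more than $1/h$ agents come within distance $2\rho$ of it during the run;
\item a goal within distance $\rho$ of it is unoccupied at the end of the run.
\end{enumerate}
\end{definition}

\begin{lemma}[Propagation]\label{lma:signal}
Consider two successful runs of an $h$-local policy with the same seed. Suppose that their starts differ only in that agent $a$ is at $\bx$ in the first and at $\by$ in the second, where $\|\bx-\by\|>2\rho$. Then $\bx$ or $\by$ is marked in at least one of the runs.
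\end{lemma}

\begin{proof}
Suppose that neither site is marked in either run.

For $i\in\mathcal{D}(1)$, let $\tau_i$ be the first time at which $i$ is influenced. This time is attained, since chains may be taken without repeated agents and link times form closed sets. For $i\ne a$, choose a shortest chain that reaches $i$ by time $\tau_i$. Its last link occurs at time $\tau_i$. Call the preceding agent the \emph{parent} of $i$, and fix a run in which this link occurs. The parent is influenced either earlier, or at the same time through a shorter chain. Hence the parent relation is a tree rooted at $a$. By locality and continuity, each $i\ne a$ has the same position in both runs at time $\tau_i$.

Each $i\in\mathcal{D}(1)$ has two \emph{signal paths}. They follow the branch of the tree from $a$ to $i$. They ride each agent in the run chosen for its link to the next agent $j$, and jump to $j$ at time $\tau_j$. Finally, they ride $i$ until time $1$, one path in each run. Every jump has length at most $h$. For $i\ne a$, the two paths have the same origin, which is $\bx$ or $\by$. For $i=a$, they are the two trajectories of $a$.

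Suppose that every signal path stays at distance less than $\rho$ from its origin. Let $\mathcal{B}$ be the open disk of radius $\rho$ about $\bx$. An agent outside $\mathcal{D}(1)$ ends at the same point in both runs. An influenced agent other than $a$ ends in $\mathcal{B}$ in both runs or in neither. Agent $a$ ends in $\mathcal{B}$ in the first run only. Thus fewer goals of $\mathcal{B}$ are occupied in the second run than in the first. Then $\bx$ is marked in the second run, a contradiction.

Hence some signal path reaches distance $\rho$ from its origin. By symmetry, let this origin be $\bx$. Stop the path as soon as its distance from $\bx$ is at least $\rho$. Its jumps land on distinct agents, at points within $2\rho$ of $\bx$ that these agents occupy in both runs. There are therefore at most $1/h$ jumps, and their total length is at most $1$.

For $1\le k\le K+1$, let $s_k$ be the time at which the path first reaches distance at least $2^k$ from $\bx$. Between $s_k$ and $s_{k+1}$, the path rides a length of at least $2^k-1\ge2^{k-1}$, all within distance $2^{k+1}$ of $\bx$. At least $K/2$ of these $K$ intervals have duration at most $2/K$. Each such interval contains a time $t_k\in[s_k,s_{k+1})$ at which the agent being ridden has speed at least $2^{k-2}K$. In the run being ridden, that agent serves $\bx$ at level $k$ and time $t_k$. For the other levels, put $t_k=s_k$. One of the two runs accounts for at least $K/4$ served levels, so $\bx$ is exposed in that run. This is again a contradiction.
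\end{proof}

Next, we show that exposing many sites is expensive. This is a statement about an arbitrary family of trajectories, and it does not involve the policy.

\begin{lemma}[Cost of Exposure]\label{lma:entropy}
For each $\delta>0$ there is a constant $C_\delta$ such that, in every run, the fraction of exposed sites is at most
\begin{equation}
\delta+\frac{C_\delta}{L^2K^3}\sum_{i\in\mathcal{A}}V_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
For each exposed site $\bx$, fix times $t_k(\bx)$ as in Definition \ref{def:marked}. For the other sites, put $t_k(\bx)=0$. Let $X$ be a uniformly random site, and let $Q_j$ be the $2^j$-block containing $X$. Divide $[0,1)$ into $K$ equal slots, and define
\[
\theta_k=\lfloor Kt_k(X)\rfloor,\qquad \theta_{K+1}=\theta_K,\qquad I_{k,m}=\lfloor\theta_k/2^m\rfloor\quad(0\le m\le r).
\]
Thus $I_{k,0}=\theta_k$ and $I_{k,r}=0$. All blocks used below have side at most $2^{K+4r}\le L$. We write $H$ for Shannon entropy with natural logarithms.

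\emph{Step 1: an entropy bound from the order of the times.}
Fix $0\le m<r$ and $0\le j<4r$. The increments $\Delta_k=I_{k+1,m}-I_{k,m}$ are nonnegative integers with sum at most $K2^{-m}$. Among nonnegative integer variables of mean $\alpha$, the geometric one has the largest entropy, namely $\ln(1+\alpha)+\alpha\ln(1+1/\alpha)\le2\sqrt\alpha$. By the Cauchy--Schwarz inequality, $\sum_kH(\Delta_k)\le2K2^{-m/2}$. We also have
\[
H(I_{k,m}\mid Q_{k+j+1})\le H(I_{k+1,m}\mid Q_{k+1+j})+H(\Delta_k).
\]
Subtracting $H(I_{k,m}\mid Q_{k+j})$, summing over $k$, and telescoping yields
\begin{equation}\label{eq:telescope}
\sum_{k=1}^K\big[H(I_{k,m}\mid Q_{k+j+1})-H(I_{k,m}\mid Q_{k+j})\big]\le r+2K2^{-m/2}.
\end{equation}

\emph{Step 2: predicting coarse time from coarse position.}
For a $2^k$-block $Q$, let $Q^{(j)}$ be the $2^j$-block containing it. Define $\pi_k(\theta\mid Q)=\Pb(\theta_k=\theta\mid Q_k=Q)$ and
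\begin{equation}\label{eq:q}
q_k(\theta\mid Q)=\prod_{m=0}^{r-1}\Pb\Big(I_{k,m}=\Big\lfloor\frac{\theta}{2^m}\Big\rfloor\ \Big|\ I_{k,m+1}=\Big\lfloor\frac{\theta}{2^{m+1}}\Big\rfloor,\ Q_{k+4m+4}=Q^{(k+4m+4)}\Big).
\end{equation}
A factor conditioned on a null event is set to $1/2$. The factors generate the binary digits of $\theta$ one at a time, so $q_k(\cdot\mid Q)$ is a probability distribution. Put
\[
G_k=\ln\frac{\pi_k(\theta_k\mid Q_k)}{q_k(\theta_k\mid Q_k)}.
\]
Since $I_{k,m}$ determines $I_{k,m+1}$, the chain rule gives
\begin{align*}
\Ex G_k&=-H(I_{k,0}\mid Q_k)+\sum_{m=0}^{r-1}\big[H(I_{k,m}\mid Q_{k+4m+4})-H(I_{k,m+1}\mid Q_{k+4m+4})\big]\\
&=\sum_{m=0}^{r-1}\big[H(I_{k,m}\mid Q_{k+4m+4})-H(I_{k,m}\mid Q_{k+4m})\big].
\end{align*}
Applying \eqref{eq:telescope} with $j=4m,\dots,4m+3$, we obtain
\[
\sum_k\Ex G_k\le4r^2+8K\sum_{m\ge0}2^{-m/2}\le32K .
\]
Moreover, $\Ex e^{-G_k}\le1$, so the negative part of $G_k$ has mean at most $1$. By Markov's inequality, for any $B>0$,
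\begin{equation}\label{eq:markov}
\sum_{k=1}^K\Pb(G_k>B)\le33K/B .
\end{equation}

\emph{Step 3: discarding sites near block boundaries.}
Fix an integer $m_0\ge1$. Call a site \emph{$k$-interior} if, for every $m$ with $m_0\le m\le r$, its distance from the boundary of its $2^{k+4m}$-block exceeds $2^{k+3m}$. Then
\begin{equation}\label{eq:interior}
\Pb(X\text{ is not $k$-interior})\le\sum_{m\ge m_0}4\cdot2^{-m}=8\cdot2^{-m_0}.
\end{equation}

\emph{Step 4: the contribution of one agent.}
Fix an agent $i$ and a level $k$ with $w=V_i/(2^kK)\ge1/4$. Let $\mathcal{H}$ be the set of pairs $(Q,\theta)$, where $Q$ is a $2^k$-block, such that $i$ serves a $k$-interior site of $Q$ at level $k$ at some time in slot $\theta$. We claim that
\begin{equation}\label{eq:kraft}
\sum_{(Q,\theta)\in\mathcal{H}}q_k(\theta\mid Q)\le C2^{m_0}w^{3/2}.
\end{equation}
Let $m_1$ be the least integer with $m_1\ge m_0$ and $4^{m_1}\ge w+4$. Then $2^{m_1}\le C2^{m_0}\sqrt w$. Suppose that $m_1\le m\le r$ and that two pairs of $\mathcal{H}$ have the same value of $\lfloor\theta/2^m\rfloor$. The distance between their served sites is at most
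\[
V_i2^m/K+2^{k+2}\le2^{k+m}(w+4)\le2^{k+3m}.
\]
These sites are $k$-interior, so they lie in the same $2^{k+4m}$-block. Thus, on $\mathcal{H}$, the block $Q^{(k+4m)}$ is a function of $\lfloor\theta/2^m\rfloor$.

Consequently, on $\mathcal{H}$, each factor of \eqref{eq:q} with $m\ge m_1$ draws one digit of $\theta$ from a distribution that depends only on the higher digits. The product of these factors depends only on $\lfloor\theta/2^{m_1}\rfloor$. Summing over one digit at a time shows that its sum over the values that occur is at most $1$. This also holds when $m_1\ge r$, since the product is then empty and only one value occurs.

Each value of $\lfloor\theta/2^{m_1}\rfloor$ covers at most $2^{m_1}$ slots. In one slot, the agent travels at most $w2^k$, so it serves sites in at most $Cw$ blocks $Q$. The remaining factors of \eqref{eq:q} are at most $1$. The sum in \eqref{eq:kraft} is therefore at most $C2^{m_1}w$, which proves the claim.

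\emph{Step 5: summation.}
On the event $G_k\le B$ we have $\pi_k\le e^Bq_k$. Consider the event that $G_k\le B$, that $X$ is $k$-interior, and that $i$ serves $X$ at level $k$ and time $t_k(X)$. By \eqref{eq:kraft}, its probability is at most
\[
\frac{4^k}{L^2}\,e^B\,C2^{m_0}w^{3/2}=Ce^B2^{m_0}\frac{V_i^2}{L^2K^2}\,w^{-1/2}.
\]
The event is empty when $w<1/4$. Over the other levels, the numbers $w^{-1/2}$ form a geometric progression with bounded sum. We sum over $k$ and $i$, add \eqref{eq:markov}, and add \eqref{eq:interior} for each level. This gives
\[
\frac K4\,\Pb(X\text{ is exposed})\le\frac{33K}{B}+8K2^{-m_0}+Ce^B2^{m_0}\frac{\sum_iV_i^2}{L^2K^2}.
\]
It remains to choose $B$ and $m_0$ with $132/B+32\cdot2^{-m_0}\le\delta$.
\end{proof}

We can now prove the lower bound. It uses neither safety nor the spacing of the goals, and it allows any number of spare goals.

\begin{theorem}[Lower Bound]\label{thm:lower}
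There are absolute constants $c,\lambda_0>0$ with the following property. Let $\mathcal{G}$ be any formation of $M\ge N$ goals, and suppose that
\[
\lambda_*=\log\min\Big\{\frac1h,\ \frac{N}{M-N+1}\Big\}\ge\lambda_0 .
\]
Then, from a random start, every $h$-local policy has probability at least $1/3$ of either failing or using energy at least $cN\lambda_*^3$.
\end{theorem}

\begin{proof}
We may condition on the seed. Let $K$ be the largest power of two with $K\le\lambda_*/10$. Then $5K\le\log L$, and both $h$ and $(M-N)/N$ are at most $2^{-10K}$. For a constant $\varepsilon\in(0,1)$, call a start \emph{cheap} if its run succeeds with energy at most $\varepsilon NK^3$.

We first count the marked sites in the run of a cheap start. By \eqref{eq:peak}, $\sum_iV_i^2\le\varepsilon L^2K^3$. Apply Lemma \ref{lma:entropy} with $\delta=1/400$, and fix $\varepsilon$ so small that the fraction of exposed sites is at most $1/200$.

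The path of agent $i$ has length at most $V_i$, so it comes within $2\rho$ of at most $C\rho^2(1+V_i)$ sites. The number of sites marked for the second reason is therefore at most
\[
Ch\rho^2\sum_i(1+V_i)\le C2^{-8K}K^{3/2}L^2 .
\]
At most $C\rho^2(M-N)\le C2^{-8K}L^2$ sites are marked for the third reason. If $\lambda_0$ is large, at most $L^2/100$ sites are marked in all.

Now let $\bs$ be a random start. Choose an occupied site $\bx$ and a vacant site $\by$ uniformly and independently. Obtain $\bs'$ by placing the agent of $\bx$ at $\by$ instead. The triples $(\bs,\bx,\by)$ and $(\bs',\by,\bx)$ have the same distribution.

There are at least $L^2/8$ occupied sites and at least $L^2/2$ vacant sites. Hence the probability that $\bs$ is cheap and that $\bx$ or $\by$ is marked in its run is at most $(8+2)/100$. The same holds for $\bs'$. Also, $\Pb(\|\bx-\by\|\le2\rho)\le C\rho^2/L^2\le C2^{-8K}$. By Lemma \ref{lma:signal},
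\[
\Pb(\bs\text{ and }\bs'\text{ are both cheap})\le\frac15+C2^{-8K}\le\frac13 .
\]
The left side is at least $1-2\Pb(\bs\text{ is not cheap})$. Thus $\bs$ is not cheap with probability at least $1/3$. Since $K\ge\lambda_*/20$, the theorem follows.
\end{proof}

\section{Order-Optimal Trajectory Generation}\label{sec:upper}

Our policy first tells every agent the entire start and then performs the centralized optimal transfer. Information is carried in a different way over short, intermediate, and long distances. Assumptions \ref{smp:info} and \ref{smp:geom} hold throughout this section.

\begin{definition}
A \emph{routine} is a safe motion of unit duration, computed by the agents from their memories, that begins and ends with every agent at rest on its starting site. It \emph{informs} a block if, at its end, every agent starting in that block knows everything that any of them knew at its beginning.
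\end{definition}

Each agent initially knows its own starting site. Our routines communicate at finitely many instants, so they are $h$-local by Remark \ref{rmk:local}. We will use two observations. First, a bounded number of unit-duration motions can be concatenated and compressed into unit time at a constant factor in energy. Second, if the agents replay a motion backward, then its contacts recur in the opposite order. Hence, if the motion gathers the data of a group at one agent, its replay distributes those data to the group.

\subsection{Short Distances}

The \emph{merging hierarchy} on a grid of squares joins horizontally adjacent pairs into rectangles, then joins vertically adjacent pairs of rectangles into dyadic squares, and continues in this way. We first use it for direct rendezvous.

\begin{lemma}[Rendezvous]\label{lma:direct}
Let $2\le2^j\le L$. There is a routine that, from every start, informs every $2^j$-block and uses energy at most $CL^2j^4$.
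\end{lemma}

\begin{proof}
Starting from the unit cells, perform $2j$ rounds of merging. Each nonempty rectangle has a leader who holds the data of the rectangle. Initially, every agent leads its own cell.

Suppose that two rectangles to be merged share a vertical side with lower endpoint $(\alpha,\beta)$; the horizontal case is symmetric. Their meeting points are $(\alpha-h/2,\beta+1/4)$ and $(\alpha+h/2,\beta+1/4)$. Each leader makes three moves: by $(-1/4,-1/4)$, then vertically to the height $\beta+1/4$, and then horizontally to the meeting point in its own rectangle. If both leaders are present, they exchange data, and the one with the smaller index leads the union. A leader who finds the other meeting point empty leads the union. The leaders then retrace their moves. After the last round, the agents replay all rounds backward. This informs every $2^j$-block.

In each round, at most one agent moves in each rectangle being merged. It stays at least $1/4$ from all other sites and at least $h/2$ from the boundary of its rectangle. The motion is therefore safe.

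Each move lasts a time of order $1/j$, and a rectangle of area $A$ has diameter at most $C\sqrt A$. Thus a round costs at most $Cj^3A$ per rectangle and $Cj^3L^2$ in total. There are $4j$ rounds, including the replay.
\end{proof}

\subsection{Intermediate Distances}

Lemma \ref{lma:direct} has the exponent four because each leader accelerates and brakes within one short round. To obtain the exponent three, we let the messengers of all scales accelerate slowly and simultaneously. Each one begins far enough back to pass its two contacts at the right time. Their paths then cross, and we must keep them from colliding.

Let $\ell$ be the power of two with $\log^4N\le\ell<2\log^4N$.

\begin{definition}
A block of side at least $\ell$ is \emph{stocked} if at least $\ell^2/16$ agents start in each of its $\ell$-blocks.
\end{definition}

\begin{lemma}[Couriers]\label{lma:fast}
Let $\Lambda=2^J\ell\le L$ with $J\ge1$. There is a routine that, from every start, informs every stocked $\Lambda$-block and uses energy at most $CL^2(J^3+\log^4\ell)$.
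\end{lemma}

\begin{proof}
\emph{Layout.}
Consider the merging hierarchy from the $\ell$-blocks, at level $0$, to the $\Lambda$-blocks, at level $2J$. The \emph{post} of a rectangle is its center shifted by $(1,1)$. The posts are distinct points of the grid $(1,1)+(\ell/2)\mathbb{Z}^2$.

Each rectangle of level $k-1$ gives an \emph{edge of level $k$}, which leads from its post $\bc$ to the post $\bc+d_k\be$ of its parent. Here $\be$ is a unit vector parallel to an axis, and $d_{2n+1}=d_{2n+2}=2^{n-1}\ell$. There are at most $L^2/(4d_k^2)$ edges of level $k$, and their initial posts are $d_k$-separated. Edges of level $2n+1$ lie on horizontal lines on which $y-1$ is an odd multiple of $2^{n-1}\ell$. Edges of level $2n+2$ lie on vertical lines on which $x-1$ is an odd multiple of $2^n\ell$. Hence collinear edges have the same level.

A stationary agent will occupy each post. Each edge will have a \emph{courier}, located at
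\begin{equation}\label{eq:courier}
\bc+\tfrac h2\be^\perp+(\xi+z)\be .
\end{equation}
Here $\be^\perp$ is $\be$ rotated counterclockwise by a right angle, and $\xi\in[-\ell/4,-2]$ is an offset to be chosen for that edge. We call the line traced by \eqref{eq:courier}, as $z$ varies, the courier's \emph{lane}. All couriers make two simultaneous moves, with the profile $\psi$ of \eqref{eq:move}:
\begin{align}
z&=-2(k-1)d_k\,\psi &&\text{(retreat)},\\
z&=-2(k-1)d_k+4Jd_k\,\psi &&\text{(flight)}.
\end{align}
During the flight, as $\psi$ runs from $(k-1)/(2J)$ to $k/(2J)$, the value of $z$ at level $k$ runs from $0$ to $2d_k$. In this window the courier passes its initial post and then its final post, each at distance $h/2$. The windows occur in order of level. Thus the flight carries the data of all level-$0$ posts of a $\Lambda$-block to its top post.

A courier of level $k$ uses energy at most $CJ^2d_k^2$. Each level therefore costs at most $CJ^2L^2$, and all levels together cost at most $CJ^3L^2$.

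\emph{Safety of the couriers.}
Every lane is at least $h/2$ from all posts and at least $3/8$ from all sites. Distinct parallel lanes are at least $h$ apart. Couriers in the same lane have the same level and direction, so their distance is constant and is at least $\ell/2-\ell/4$.

It remains to treat perpendicular lanes, which belong to different levels. We choose the offsets in order of decreasing level. Consider a courier $i$ of level $k$, and a perpendicular courier $i'$ of level $k'>k$ whose offset is already fixed. In each of the two moves, the distance covered by $i'$ is positive and is at least that covered by $i$. For the couriers to come within distance $1$, each must be within distance $1$ of the other's lane. While $i'$ is that close to the lane of $i$, it travels at most $2$, and so $i$ travels at most $2$. Hence each move excludes only an interval of offsets for $i$ of length at most $4$.

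Whatever its offset, a courier of level $k$ stays within $5Jd_k$ of its initial post. Thus $i'$ matters only if the two initial posts are within $11Jd_{k'}$ of each other. This leaves at most $CJ^2$ couriers of each level $k'$, so the excluded offsets have total length at most $CJ^3$. Since $J\le\log N$ and $\ell\ge\log^4N$, an admissible offset exists. The offsets do not depend on the start, and they are fixed in advance.

\emph{The routine.}
The \emph{stations} are the posts and the points \eqref{eq:courier} with $z=0$. Each $\ell$-block contains at most $20$ stations, all at least $1/2$ from its boundary. The stations belonging to the hierarchy of a $\Lambda$-block lie in that block. By the bounds above, the stations and the sites together form an $h/2$-separated set.

First, the agents inform the $\ell$-blocks by Lemma \ref{lma:direct}. In each stocked $\ell$-block, they form a target set by replacing some of their sites, chosen by a common rule, with the stations of the block. They then perform an optimal transfer to this set. It costs at most $C\ell^2$ and stays at least $1/2$ from the boundary of the block. It is safe by Lemma \ref{lma:capt}, because $h/2\ge3R$. Agents in the other $\ell$-blocks remain on their sites, and their stations remain empty.

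Next, the couriers retreat and fly. The flight, the retreat, and the transfers are then replayed backward. Finally, the $\ell$-blocks are informed again. In a stocked $\Lambda$-block every station is filled, so the replay gives all data of the block to each level-$0$ post, and the last step gives them to every agent. Empty stations affect neither safety nor the energy bound.
\end{proof}

\subsection{The Full Policy}

Over long distances, it is cheaper to arrange a small fraction of the agents in connected lines. This limits the number of courier levels to order $\lambda+\log\ell$.

\begin{theorem}[Achievability]\label{thm:upper}
Let Assumptions \ref{smp:info} and \ref{smp:geom} hold, let $\lambda=\log\min\{N,1/h\}$, and let $0<\eta<1$. There is a deterministic $h$-local policy that is safe and succeeds from every start $\bs$, with energy at most
\begin{equation}\label{eq:upper}
\frac{E^*(\bs)}{(1-\eta)^3}+\frac{CN}{\eta^3}\times
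\begin{cases}
\lambda^3+(\log\log N)^4 & \text{if $\Omega$ is stocked},\\
\log^4N & \text{otherwise}.
\end{cases}
\end{equation}
For a random start, $\Omega$ is stocked with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
Let $b$ be the least power of two with $b\ge\max\{\ell,64/h\}$, and put $\Lambda=\min\{b^3,L\}=2^J\ell$. Since $J\le\min\{3\log b,\log L\}$, we have $1\le J\le C(\lambda+\log\ell)$.

Suppose that $\Lambda<L$, and let $h'=1/\lceil1/h\rceil\in[h/2,h]$. The \emph{relay points} of a $\Lambda$-block are the points of its two midlines whose distance from its center is an odd multiple of $h'/2$. The relay points of all blocks form a connected network at horizon $h$. They are $h'/\sqrt2$-separated, where $h'/\sqrt2\ge3R$. They lie at least $1/2$ from all sites and at least $h/4$ from the boundaries of the $\Lambda$-blocks.

Each $b$-block contains at most $4b/h\le b^2/16$ relay points. In a stocked $\Lambda$-block, we can therefore match each relay point to a different occupied site of the same $b$-block. Replace these sites with the relay points to obtain a target set. A $\Lambda$-block has at most $4\Lambda/h$ relay points, so the optimal transfer to this set costs at most
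\[
C(\Lambda/h)b^2\le C\Lambda b^3=C\Lambda^2 .
\]
The transfer stays at least $h/4$ from the boundary of the block. By Lemma \ref{lma:capt}, these transfers can be performed safely in all stocked blocks at once.

The policy has five stages.
\begin{enumerate}
\item Run the routine of Lemma \ref{lma:fast}.
\item If $\Lambda<L$, the agents of each stocked $\Lambda$-block fill its relay points, share all data through the network, and return to their sites by reversing the transfer.
\item Run the routine of Lemma \ref{lma:fast} again.
\item If $\Omega$ is not stocked, run the routine of Lemma \ref{lma:direct} with $2^j=L$. Otherwise, wait.
\item Perform an optimal transfer to $\mathcal{G}$.
\end{enumerate}
Each of the first four stages lasts $\eta/4$, and the last one lasts $1-\eta$. All ties are broken by a common rule.

We must check that the agents agree on which case applies. An agent treats a block as stocked exactly when the starting sites known to it prove this. No agent ever treats an unstocked block as stocked. After stage 1, the agents of a stocked $\Lambda$-block know all starting sites in it, so they all take part in stage 2 and compute the same transfer.

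If $\Omega$ is stocked, then either $\Lambda=L$ or the entire relay network is formed. In both cases, every agent knows the entire start after stage 3, and all agents wait in stage 4. If $\Omega$ is not stocked, all agents take part in stage 4 and learn the entire start there. Thus all agents compute the same transfer in stage 5, and it is safe by Lemma \ref{lma:capt}.

At unit duration, stages 1--3 cost at most
\[
CL^2(J^3+\log^4\ell+1)\le CN\big(\lambda^3+(\log\log N)^4\big),
\]
and stage 4 costs at most $CN\log^4N$ when it is used. Rescaling time, and using $\lambda\le\log N$, gives \eqref{eq:upper}.

Finally, the number of agents in an $\ell$-block is hypergeometric with mean at least $\ell^2/8$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, it falls below its mean by $\alpha\ell^2$ or more with probability at most $e^{-2\alpha^2\ell^2}$. Taking $\alpha=1/16$ shows that $\Omega$ is unstocked with probability at most $L^2e^{-\ell^2/128}\le1/N$.
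\end{proof}

\section{Energy as a Function of the Horizon}\label{sec:law}

We now restore the deadline $T$ and solve Problem \ref{prb:main} up to constant factors.

\begin{theorem}[Energy--Horizon Law]\label{thm:main}
Let Assumptions \ref{smp:info} and \ref{smp:geom} hold, let $N$ be sufficiently large, and put $\lambda=\log\min\{N,1/h\}$.
\begin{enumerate}
\item For every formation, with absolute constants,
\begin{equation}\label{eq:law}
c\Big(\mathcal{E}_\infty+\frac{N\lambda^3}{T^3}\Big)\le\mathcal{E}_h\le C\Big(\mathcal{E}_\infty+\frac{N\lambda^3}{T^3}\Big).
\end{equation}
\item If $N\to\infty$ and $\log(1/h)/(\log N)^{1/3}\to0$, then $\mathcal{E}_h/\mathcal{E}_\infty\to1$, uniformly over formations.
\item For evenly spread formations with fixed $d_0$, and with constants depending only on $d_0$,
\begin{equation}\label{eq:even}
\mathcal{E}_h\asymp\frac{N}{T^3}\big(\log N+\lambda^3\big),\qquad
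\frac{\mathcal{E}_h}{\mathcal{E}_\infty}\asymp1+\frac{\lambda^3}{\log N}.
\end{equation}
In particular, $\mathcal{E}_h/\mathcal{E}_\infty\to\infty$ if $N\to\infty$ and $\log(1/h)/(\log N)^{1/3}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, let $T=1$. Taking expectations in Theorem \ref{thm:upper} gives
\begin{equation}\label{eq:mean}
\mathcal{E}_h\le(1-\eta)^{-3}\mathcal{E}_\infty+C\eta^{-3}N\big(\lambda^3+(\log\log N)^4\big).
\end{equation}
Take $\eta=1/2$. By Lemma \ref{lma:akt}, $N(\log\log N)^4\le C\mathcal{E}_\infty$, so the upper bound in \eqref{eq:law} follows.

For the lower bound, note that $\mathcal{E}_h\ge\mathcal{E}_\infty$. Since $M-N\le\sqrt N$, we have $\lambda_*\ge\lambda/3$. If $\lambda\ge3\lambda_0$, then Theorem \ref{thm:lower} gives $\mathcal{E}_h\ge cN\lambda^3$. Otherwise, $N\lambda^3\le C\mathcal{E}_\infty$ by Lemma \ref{lma:akt}. This proves the first statement.

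For the second statement, put $\gamma=(\lambda^3+(\log\log N)^4)/\log N$, which tends to zero. With $\eta=\gamma^{1/4}$, inequality \eqref{eq:mean} and Lemma \ref{lma:akt} give
\[
1\le\mathcal{E}_h/\mathcal{E}_\infty\le1+C\gamma^{1/4}
\]
for small $\gamma$. The third statement follows from \eqref{eq:law} and both parts of Lemma \ref{lma:akt}.
\end{proof}

Table \ref{tab:law} summarizes the result for evenly spread formations. Initial connectivity, which is necessary for exact distance optimality in \cite{YCV}, is not needed for asymptotic energy optimality. The horizon may even be smaller than the spacing of the agents by any fixed power of $\log N$.

\begin{table}[ht]
\centering
\caption{The price of decentralization for evenly spread formations as $N\to\infty$.}
\label{tab:law}
\begin{tabular}{ll}
\hline
Horizon & $\mathcal{E}_h/\mathcal{E}_\infty$\\
\hline
$\log(1/h)\ll(\log N)^{1/3}$ & tends to $1$\\
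$\log(1/h)\asymp(\log N)^{1/3}$ & bounded\\
$(\log N)^{1/3}\ll\log(1/h)\le\log N$ & of order $\log^3(1/h)/\log N$\\
$h\le1/N$ & of order $\log^2N$\\
\hline
\end{tabular}
\end{table}

These statements are asymptotic. We have not optimized the constants, and the one in Theorem \ref{thm:lower} is very small, so they make no numerical prediction for the ten-agent simulations of \cite{BM}. Our policy also saves only energy: every agent eventually stores the whole start and solves the full assignment problem.

\section{Conclusion}\label{sec:conclusion}

In this paper, we determined the order of the least expected energy with which randomly placed planar double integrators can safely form a fixed pattern, under Assumptions \ref{smp:info} and \ref{smp:geom}. It is the order of the centralized energy plus $NT^{-3}\log^3\min\{N,1/h\}$. The lower bound rests on an entropy inequality that limits how often a fast agent can be in the right place at the right time. The matching policy uses couriers of all scales that accelerate simultaneously.

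Several questions remain. We have not determined whether $\mathcal{E}_h/\mathcal{E}_\infty$ has a limit when $\log(1/h)$ is a fixed multiple of $(\log N)^{1/3}$. When spare goals are plentiful, Theorem \ref{thm:lower} still applies, but we have no matching policy. Moving goals, bounded inputs, and communication delays also require new constructions.

\end{document}
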